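# Optimal-Distortion Embeddings for Point Sets under Translation, Independent of Their Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider sets of at most $n$ points on an integer grid, where the distance between two sets is the least size of their symmetric difference under translation. Cho and Mount gave a randomized embedding of this metric into $L_1$ with distortion $O(\log^2 n)$ and dimension $O(n\log^2 n)$, computable in time $O(n\log^4 n)$. We show that distortion and dimension need depend only on the number of outliers to be tolerated. For distances truncated at any threshold $K$, we give a randomized embedding with distortion $O(\log K)$ and dimension $O(K)$. It never expands a distance, and its contraction bound holds for each pair with any desired constant probability. In fixed dimension and with polynomially bounded coordinates, it is computable in time $O(n\log^2K)$. Under the same two assumptions, a deterministic polynomial-time embedding achieves distortion $O(\log K)$ for all pairs. When $n$ and the side of the grid are at least $K$, this distortion is optimal.

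**Categories and Subject Descriptors:** F.2.2, Pattern matching.

**General Terms:** Algorithms, Theory.

**Keywords:** Point pattern matching, outliers, embedding, derandomization.

## 1. INTRODUCTION

A standard way to search a database of geometric patterns is to map each pattern to a vector and then search among the vectors. The map must be computed from one pattern at a time, and distances between vectors should reflect the cost of the best alignment of the patterns. We study point sets that are subject to an unknown translation and may have missing or spurious points. Points that match are required to match exactly.

A good match may have far fewer outliers than points, and the precise distance to a poor match is of little interest. It is therefore natural to ask for an embedding whose quality is governed by the number of outliers.

More formally, let $\mathbb Z_u=\{0,\dots,u-1\}$, and let $\mathbb Z_u^d(\le n)$ consist of the subsets of $\mathbb Z_u^d$ with at most $n$ points. Writing $\Delta$ for symmetric difference, define

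$$\langle P\,\Delta\,Q\rangle=\min_{t\in\mathbb Z^d}|(P+t)\,\Delta\,Q|,\qquad \langle P\,\Delta\,Q\rangle_K=\min(\langle P\,\Delta\,Q\rangle,K).$$

For $K=2n$ the two coincide. Throughout, $\|\cdot\|$ is the $L_1$ norm and $\log$ has base 2.

For constant $d$ and $u\le n^{O(1)}$, Cho and Mount [6] gave a randomized embedding of $\langle P\,\Delta\,Q\rangle$ with distortion $O(\log^2n)$. With failure probability $\beta$, its dimension is $O(n\log^2n\log(1/\beta))$ and its running time is $O(n\log^4n\log(1/\beta))$. They asked whether the distortion can be reduced and whether randomization can be avoided. Our main result is the following.

**Theorem 1.** *Given positive integers $n,u,d$, a threshold $2\le K\le 2n$, and $0<\beta\le1/2$, there is a randomized embedding $\Psi\colon\mathbb Z_u^d(\le n)\to\ell_1^m$, with $m=O(K\log(1/\beta))$, such that for any $P,Q$:*

*(i) $\|\Psi P-\Psi Q\|\le\langle P\,\Delta\,Q\rangle_K$ for every outcome of the random choices, and*

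*(ii) $\|\Psi P-\Psi Q\|\ge \dfrac{c}{\log K}\langle P\,\Delta\,Q\rangle_K$ with probability at least $1-\beta$.*

*Here $c>0$ and the constant in $m$ are absolute. If $d$ is constant and $u\le n^{O(1)}$, then $\Psi P$ can be computed in time $O(n\log^2K\log(1/\beta))$.*

The case $K=2n$ improves the distortion of [6] by a factor of $\log n$, and both its dimension and its running time by a factor of $\log^2n$. For smaller $K$, the distortion and dimension do not depend on $n$ at all. A single embedding can also serve all thresholds, contracting each distance $\delta$ by only $O(\log\delta\,(\log\log\delta)^2)$ for large $\delta$ (Corollary 4.1).

Our second result removes the randomization. The polynomials involved have large degree.

**Theorem 2.** *Let $d$ be constant, $u\le n^{O(1)}$, and $2\le K\le2n$. There is a deterministic embedding of $\mathbb Z_u^d(\le n)$ into $\ell_1^{m}$, with $m=n^{O(1)}$, that is computable in time $n^{O(1)}$ and satisfies the inequalities (i) and (ii) for all $P,Q$.*

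Finally, we prove lower bounds.

**Theorem 3.** *Let $K$ be sufficiently large and $n,u\ge K$. Suppose that a randomized map $\Psi\colon\mathbb Z_u^d(\le n)\to\ell_1^m$ satisfies (i), and that for each pair $\|\Psi P-\Psi Q\|\ge\langle P\,\Delta\,Q\rangle_K/D$ with probability at least $1/2$. Then $D=\Omega(\log K+\sqrt{K/m})$.*

In this range the distortion in Theorems 1 and 2 is thus optimal. For constant $\beta$, the dimension in Theorem 1 is within a factor $O(\log^2K)$ of the least possible for its guarantees.

Apart from [6], the closest work concerns Hamming distance under cyclic shifts of strings of length $n$. Khot and Naor [10] proved an $\Omega(\log n)$ bound on its $L_1$ distortion, and the first term of Theorem 3 transfers their argument to point sets. The work of Andoni, Indyk and Krauthgamer [3] gives an $O(\log^2 n)$ approximation. Andoni *et al.* [2] and Golan *et al.* [7] constructed sketches for a bounded number of mismatches. These sketches require a decoder and are not embeddings into a norm. The selection of a small, stable set of positions in [7] is a precedent for our anchors.

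Two further ideas have influenced our construction. Chen, Jayaram, Levi and Waingarten [5] used data-dependent weights and the growth of cluster sizes to approximate the Earth-Mover's distance within $\tilde O(\log n)$. Their weights depend on both inputs, and so do not give an embedding. Charging each scale for the growth of balls at that scale, as we do in Section 5, is the principle of measured descent [11].

We now outline the algorithm. We take the first $O(K)$ points of the set as *anchors*, and apply random probes to the set as seen from each anchor. As in [6], this yields one histogram of probe results for each scale. We give each histogram a weight computed from the set itself, which records how much the probes of the next coarser scale subdivide the anchors. The total amount of subdivision is $O(\log K)$, and this bounds the expansion. At a scale with little subdivision, the histograms of distant sets are well separated. At the coarsest such scale the weight is also large, and this bounds the contraction.

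## 2. PRELIMINARIES

Rounding $K$ down, we may assume that it is a power of 2. Two sets are *neighbors* if one is obtained from the other by inserting a point.

Let $\nu\le K$ be a power of 2, and let $|P|\ge\nu$. The *anchors* of $P$ are its first $\nu$ points in lexicographic order. The *view* from an anchor $p$ is $P-p$. The distance between two views is the size of their symmetric difference. We use three immediate facts:

- Translating $P$ does not change its views.
- Inserting a point replaces at most one anchor.
- Every view of $P$ is at distance at least $\langle P\,\Delta\,Q\rangle$ from every view of $Q$.

Fix in advance a prime $M>\max(2u,128n)$, of size polynomial in $n$ and $u$. Distances in $\mathbb Z_M$ are measured around the cycle. A *probe* of width $w$ is specified by $\alpha\in\mathbb Z_M^d$ and $b\in\mathbb Z_M$. Put $h(x)=\alpha\cdot x\bmod M$. The value of the probe on a view $X$ is

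$$\pi(X)=\bigl|\{x\in X: h(x)\in\{b,b+1,\dots,b+w-1\}\}\bigr|\bmod 2,$$

where the interval is taken modulo $M$. This is a variant of the parity test of [12].

**Lemma 2.1.** *Let $X,Y$ be views at distance $r$, let $1\le w\le M/2$, and choose $\alpha,b$ uniformly at random. Then*

*(i) $\Pr[\pi(X)\ne\pi(Y)]\le rw/M$, and*

*(ii) for at least $7/8$ of the choices of $\alpha$, we have $\Pr_b[\pi(X)\ne\pi(Y)]\ge2^{-9}\min(1,rw/M)$.*

PROOF. Part (i) is a union bound. For (ii), assume $r\ge1$, and let $\varphi(b)=\pi(X)+\pi(Y)\bmod2$. Each $x\in X\Delta Y$ has two *breakpoints*, $h(x)$ and $h(x)-w$. Modulo 2, $\varphi(b+1)-\varphi(b)$ is the number of breakpoints at $b$.

Let $\ell=\min(w,\lfloor M/(64r)\rfloor)$, which is at least 1 since $r\le2n$. Call $x$ *isolated* if every breakpoint of every other element is at distance at least $\ell$ from $h(x)$. Since $M>2u$, the difference $h(x)-h(x')$ is uniform for distinct $x,x'\in X\Delta Y$. Hence $x$ fails to be isolated with probability at most $4r\ell/M\le1/16$. By Markov's inequality, at least $r/2$ elements are isolated with probability at least $7/8$.

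Suppose that $x$ is isolated. Its own second breakpoint is at distance $w\ge\ell$ from $h(x)$. So $\varphi$ is constant on each of the intervals $(h(x)-\ell,h(x)]$ and $(h(x),h(x)+\ell]$, and it equals 1 on one of them. The left intervals of isolated elements are pairwise disjoint, as are the right intervals. Thus $\varphi(b)=1$ for at least $r\ell/4$ values of $b$. Finally, $r\ell/M\ge\min(rw/M,1/128)$. □

Small sets have few points to offer as anchors, so we interpolate between different values of $\nu$. Put $x(P)=1+\min(|P|,2K)$. For $\nu=1,2,4,\dots,K$, define

$$\theta_\nu(P)=\max\Bigl(0,\ \min\Bigl(\frac{x(P)}\nu-1,\ 1,\ 5-\frac{x(P)}\nu\Bigr)\Bigr).$$

This is nonzero for at most three values of $\nu$, and only when $|P|\ge\nu$.

**Lemma 2.2.** *For each $\nu$, let $\Phi_\nu$ be a translation-invariant map on sets of at least $\nu$ points. Suppose that $\|\Phi_\nu P\|\le A\nu$, and that $\|\Phi_\nu P-\Phi_\nu P'\|\le A$ for neighbors. Let $\chi$ be translation invariant with $\|\chi P\|\le A$. Define*

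$$\Theta P=\bigl(\chi P,\ (\theta_\nu(P)\,\Phi_\nu P)_{\nu}\bigr),$$

*where a component with $\theta_\nu(P)=0$ is zero. Then*

*(i) $\|\Theta P-\Theta Q\|\le14A\,\langle P\,\Delta\,Q\rangle_K$, and*

*(ii) if $|P|\ge\max(|Q|,1)$, there is a $\nu$ with $\theta_\nu(P)=1$ and $\langle P\,\Delta\,Q\rangle_\nu\ge\langle P\,\Delta\,Q\rangle_K/8$.*

PROOF. Between neighbors, $\theta_\nu$ changes by at most $1/\nu$. So each component changes by at most $2A$, and at most seven components change. We can pass from $P$ to $Q$ by deletions, one translation, and insertions, using $\langle P\,\Delta\,Q\rangle$ deletions and insertions in all. Also, $\|\Theta P\|\le3AK$ for every $P$. This proves (i).

For (ii), choose $\nu$ with $2\nu\le x(P)<4\nu$. Then $\nu\le K$, $\theta_\nu(P)=1$, and $\langle P\,\Delta\,Q\rangle_K\le\min(2|P|,K)<8\nu$. □

For probability vectors $\mu,\mu'$ and weights $W,W'\ge0$ we have $|W-W'|\le\|W\mu-W'\mu'\|$. The triangle inequality then gives

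$$\|W\mu-W'\mu'\|\ge\tfrac12W\|\mu-\mu'\|.\tag{1}$$

To handle very small distances we use the *code* of $P$, a vector in $\mathbb Z_M^{dn+1}$. It lists $|P|$, then the coordinates of the points of $P-\min P$ in lexicographic order, and is padded with zeros. Two sets have the same code exactly when they are translates.

Running times count arithmetic operations on $O(\log n)$-bit words. Our weights involve logarithms, but this precision suffices. Indeed, we may compute the output from the code, which makes it exactly invariant. Since nonzero distances are at least 1, an $L_1$ error of $c/(4\log K)$ then affects only the constant $c$, after rescaling.

## 3. TRANSLATION-INVARIANT MAPPING

In this section we fix $\nu=2^\kappa$ and construct the map $\Phi_\nu$ used for Theorem 1. All sets have at least $\nu$ points.

Let $g=\lfloor M/(16\nu)\rfloor\ge M/(32\nu)$. Given a probe, an anchor $p$ is *crowded* if $h(p)$ is at distance less than $g$ from $h(p')$ for some other anchor $p'$. This has probability at most $2g\nu/M\le1/8$. The *symbol* of $p$ is $\bot$ if $p$ is crowded, and is $\pi(P-p)$ otherwise. Suppressing crowded anchors is what makes our upper bound hold for all random choices.

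Let $J=2^{16}(\kappa+1)$. For each *level* $k=0,\dots,\kappa$, choose $J_k$ probes of width $w_k$, all independently, where

$$J_k=\min(J,\nu/2^k),\qquad w_k=\lfloor M/(2^{k+1}J_k)\rfloor\ge M/(2^{k+2}J_k).$$

The level-$k$ *word* of an anchor consists of its symbols under these probes. Its level-$k$ *label* consists of its words at levels $k,\dots,\kappa$. All anchors have the empty label at level $\kappa+1$.

**Lemma 3.1.** *Let $\varepsilon_k=43/2^k$.*

*(i) For any choice of probes, the anchors of two neighbors can be paired so that at most $\varepsilon_k\nu$ pairs have different level-$k$ labels.*

*(ii) Let $\delta=\langle P\,\Delta\,Q\rangle_\nu$, and suppose that $\delta/2^k\le J$. Given anchors of $P$ and $Q$ have the same level-$k$ word with probability at most $\exp(-2^{-12}\delta/2^k)$.*

PROOF. For (i), let $P'=P\cup\{z\}$. Pair each common anchor with itself, which leaves at most one other pair. Consider one probe of level $k$. In either set, the hash values of uncrowded anchors are at least $g$ apart. Thus at most two common anchors become crowded because of the new anchor, and at most two cease to be crowded because of the lost one.

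An anchor $p$ that stays uncrowded changes its symbol only if $h(z)-h(p)$ lies in a given interval of length $w_k$. There are at most $1+w_k/g\le1+16\nu/(2^kJ_k)$ such anchors. Hence at most $5J_k+16\nu/2^k\le21\nu/2^k$ common anchors change their level-$k$ word. Summing over the levels $k,\dots,\kappa$ and adding the remaining pair gives (i).

For (ii), consider one probe. For at least $5/8$ of the choices of $\alpha$, neither anchor is crowded and the bound of Lemma 2.1(ii) holds for their views. Since $\delta/2^k\le J_k$, the symbols differ with probability at least $2^{-12}\delta/(2^kJ_k)$. The $J_k$ probes are independent. □

Let $\mu_k(P)$ be the distribution of the level-$k$ label of a uniformly random anchor. Let $N_k(p)$ be the number of anchors of $P$ that have the same level-$k$ label as $p$. We measure subdivision by

$$y_k(p)=\ln\frac{N_{k+1}(p)}{N_k(p)}\ge0\quad(0\le k\le\kappa),\qquad y_{\kappa+1}(p)=0.$$

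Write $E_k$ for the mean of $y_k$ over the anchors. By telescoping,

$$\sum_kE_k\le\ln\nu.\tag{2}$$

For a nonnegative function $y$ on the anchors, let $F_y(z)$ be the fraction of anchors with $y(p)>z$. Define the trimmed mean

$$T(y)=\int_0^\infty\max\bigl(F_y(z)-\tfrac14,\,0\bigr)\,dz,$$

which is at most the mean of $y$. Our mapping is

$$\Phi_\nu P=\bigl(W_k(P)\,\mu_k(P)\bigr)_{k=0}^{\kappa},\qquad W_k(P)=2^k\bigl(1+T(y_{k+1})\bigr).$$

It is translation invariant because the symbols are.

**Lemma 3.2.** *For any choice of probes, $\|\Phi_\nu P\|=O(\nu(\kappa+1))$, and $\|\Phi_\nu P-\Phi_\nu P'\|=O(\kappa+1)$ for neighbors $P,P'$.*

PROOF. The first bound follows from (2). For the second, use primes for quantities belonging to $P'$, and identify paired anchors. Let $U$ be the set of anchors whose level-$k$ label is unchanged. Their level-$(k+1)$ labels are also unchanged. By Lemma 3.1(i), $\|\mu_j-\mu'_j\|\le2\varepsilon_k$ for $j\in\{k,k+1\}$.

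For positive $a,a'$ we have $\min(a,a')\,|\ln(a/a')|\le|a-a'|$. Grouping the anchors of $U$ by their level-$j$ label therefore gives

$$\frac1\nu\sum_{p\in U}|\ln N_j(p)-\ln N'_j(p)|\le\|\mu_j-\mu_j'\|\le2\varepsilon_k\qquad(j=k,k+1).$$

Let $\tilde y,\tilde y'$ agree with $y_k,y_k'$ on $U$ and vanish elsewhere. It follows that

$$|T(\tilde y)-T(\tilde y')|\le\int_0^\infty|F_{\tilde y}-F_{\tilde y'}|\,dz\le\frac1\nu\sum_p|\tilde y(p)-\tilde y'(p)|\le4\varepsilon_k.$$

Next, $0\le F_{y_k}-F_{\tilde y}\le\varepsilon_k$, and Markov's inequality gives $F_{y_k}(z)\le1/4$ for $z>4E_k$. Hence $|T(y_k)-T(\tilde y)|\le4\varepsilon_kE_k$. The same holds for $P'$, and so

$$|T(y_k)-T(y_k')|\le4\varepsilon_k(1+E_k+E_k').$$

Using this at level $k+1$, where it is trivial if $k=\kappa$, we obtain

$$\|W_k\mu_k-W_k'\mu_k'\|\le|W_k-W_k'|+2\varepsilon_kW_k\le172\,(1+E_{k+1}+E'_{k+1}).$$

Now sum over $k$ and apply (2) to both sets. □

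The next lemma shows that a single level accounts for a constant fraction of the distance.

**Lemma 3.3.** *Suppose that $\delta=\langle P\,\Delta\,Q\rangle_\nu\ge J$. With probability at least $9/10$, there is a level $k$ such that*

$$W_k(P)\ge2^{-16}\delta\qquad\text{and}\qquad\|\mu_k(P)-\mu_k(Q)\|\ge1/2.$$

PROOF. The levels with $2^{15}\le\delta/2^k\le J$ form a nonempty interval $[k_1,k_0]$. Its ends satisfy $\delta/2^{k_1}>J/2$ and $\delta/2^{k_0}<2^{16}$. For $k$ in this interval, put $z_k=2^{-13}\delta/2^k$. Call a level-$k$ label *heavy* if it belongs to an anchor $p$ of $P$ with $y_k(p)\le z_k$.

We first show that $Q$ rarely has heavy labels. Fix an anchor $q$ of $Q$, and condition on the probes of the levels above $k$. Let $N$ be the number of anchors of $P$ that share the level-$(k+1)$ label of $q$. For the level-$k$ label of $q$ to be heavy, we need $N\ge1$, and at least $e^{-z_k}N$ of these anchors must receive the same level-$k$ word as $q$. By Lemma 3.1(ii), the expected number that do so is at most $e^{-2z_k}N$. Thus the label of $q$ is heavy with probability at most $e^{-z_k}$.

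By Markov's inequality, more than a quarter of the anchors of $Q$ have heavy level-$k$ labels with probability at most $4e^{-z_k}$. Since $z_k\ge4\cdot2^{k_0-k}$, these probabilities sum to less than $1/10$. Assume that none of these events occurs.

We now choose the level using $P$. Since $z_{k_1}>4(\kappa+1)>\ln\nu$, every anchor of $P$ has a heavy label at level $k_1$. Let $k$ be the largest level in $[k_1,k_0]$ at which at least half of them do. The heavy labels have mass at least $1/2$ under $\mu_k(P)$ and at most $1/4$ under $\mu_k(Q)$. This gives the second assertion.

If $k=k_0$, then $W_k(P)\ge2^{k_0}>2^{-16}\delta$. Otherwise, maximality of $k$ gives $F_{y_{k+1}}(z_{k+1})>1/2$. Then $T(y_{k+1})\ge z_{k+1}/4$, so $W_k(P)\ge2^kz_{k+1}/4=2^{-16}\delta$. □

## 4. EMBEDDING

We now prove Theorem 1. Apply a uniformly random affine function $\mathbb Z_M^{dn+1}\to\mathbb Z_M$ to the code of $P$, and let $\chi P$ be $\log K$ times the parity of the result. By pairwise independence, sets that are not translates receive different values with probability at least $1/3$. Form $\Theta$ as in Lemma 2.2. By Lemma 3.2, we may take $A=O(\log K)$.

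Next we reduce the dimension. Assign an independent uniform element of $\mathbb Z_{16K}$ to each pair consisting of a probe and a symbol. Hash a label to the sum, modulo $16K$, of the elements assigned to its symbols. Distinct labels with the same $\nu$ and $k$ collide with probability $1/(16K)$.

Call $\theta_\nu W_k\mu_k$ the *block* $(\nu,k)$ of $\Theta$. Map each block to $\mathbb R^{16K}$ by adding the coordinates whose labels have equal hash values. Multiply each hashed block by its own independent random sign, add all the blocks together, and append $\chi P$. Call the result $\Gamma P\in\mathbb R^{16K+1}$. These operations are linear and do not increase the $L_1$ norm, so for all random choices

$$\|\Gamma P-\Gamma Q\|\le14A\,\langle P\,\Delta\,Q\rangle_K.\tag{3}$$

We claim that, with probability at least $1/3$,

$$\|\Gamma P-\Gamma Q\|\ge2^{-22}\langle P\,\Delta\,Q\rangle_K.\tag{4}$$

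Assume that $|P|\ge|Q|$ and that the sets are not translates. Take $\nu$ from Lemma 2.2(ii), and let $\delta=\langle P\,\Delta\,Q\rangle_\nu$. If $\delta<J$, then $\langle P\,\Delta\,Q\rangle_K<8J\le2^{20}\log K$, and the coordinate $\chi$ gives (4).

Suppose that $\delta\ge J$. With probability at least $9/10$, some block $V$ of $\Theta P-\Theta Q$ has $\|V\|\ge2^{-18}\delta$. If $\theta_\nu(Q)>0$, this follows from Lemma 3.3 and (1). If $\theta_\nu(Q)=0$, it follows from $W_\kappa(P)=\nu$.

Condition on the probes, and fix such a block. It has at most $2K$ nonzero coordinates, so each of them collides with another with probability at most $1/8$. By Markov's inequality, the coordinates without collisions carry at least half of $\|V\|$ with probability at least $3/4$. In that case the hashed block $\bar V$ has $\|\bar V\|\ge\|V\|/2$.

Now condition on everything except the sign of this block. For any vector $Z$, one of $\|Z+\bar V\|$ and $\|Z-\bar V\|$ is at least $\|\bar V\|$. Thus (4) holds with probability at least $\frac9{10}\cdot\frac34\cdot\frac12>\frac13$, as claimed.

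Let $\Psi$ be the concatenation of $R=\lceil18\ln(1/\beta)\rceil$ independent copies of $\Gamma$, divided by $14AR$. Part (i) of the theorem follows from (3). By Hoeffding's inequality, at least $R/6$ copies satisfy (4) with probability at least $1-e^{-R/18}\ge1-\beta$. This proves part (ii).

It remains to bound the running time when $d$ is constant and $u\le n^{O(1)}$. The anchors are found by radix sort. For one probe, we radix sort the hash values of all points in $O(n)$ time. A scan identifies the crowded anchors. A circular scan with two pointers then counts, for every anchor $p$, the hash values in the interval of length $w_k$ starting at $h(p)+b$. Updating the hashed labels, and refining the partition of the anchors by the new symbol, takes $O(\nu)$ time.

Only three values of $\nu$ matter, and each uses $O(\log^2K)$ probes. Each of the $O(\log K)$ trimmed means is computed by sorting in $O(K\log K)$ time. One copy of $\Gamma$ therefore takes $O(n\log^2K)$ time, which completes the proof of Theorem 1.

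The construction has two useful variants. The first needs no threshold. For constant $\beta$, the second comes within a factor $O(\log K)$ of Theorem 3 across the whole range of dimensions.

**Corollary 4.1.** *(i) There is a randomized embedding of $\mathbb Z_u^d(\le n)$, of dimension $O(n\log(1/\beta))$, that never expands $\delta=\langle P\,\Delta\,Q\rangle$ and for each pair satisfies*

$$\|\Psi P-\Psi Q\|=\Omega\left(\frac{\delta}{\log(\delta+4)\,(\log\log(\delta+4))^2}\right)$$

*with probability at least $1-\beta$. The implied constant is absolute.*

*(ii) For any integer $1\le m'\le K$, the dimension in Theorem 1 can be reduced to $O(m'\log(1/\beta))$, with distortion $O(\sqrt{K/m'}\,\log K)$.*

PROOF. For (i), apply Theorem 1 with thresholds $K_j=\min(2^{2^j},2n)$ for $j=0,1,\dots$, stopping when $K_j=2n$. Concatenate the embeddings with weights $1/(2(j+1)^2)$, whose sum is less than 1. For $\delta\ge1$, the first $j$ with $K_j\ge\delta$ has $2^j\le\max(1,2\log\delta)$, and this component gives the bound.

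For (ii), split the coordinates of $\Gamma$ into $m'$ groups of size at most $18K/m'$. Replace each group by its sum with independent random signs. This never increases the norm. For a fixed vector $V$, let $S$ be the sum of the Euclidean norms of its groups, so that $S\ge\|V\|\sqrt{m'/(18K)}$. The new norm has mean at least $S/\sqrt2$ by Khintchine's inequality, and second moment at most $S^2$. By the Paley–Zygmund inequality, it is at least $S/(2\sqrt2)$ with probability at least $1/8$. Amplify as before. □

## 5. DETERMINISTIC EMBEDDING

The preceding construction uses too many random bits to enumerate, because its levels are independent. To prove Theorem 2, we compute the weights from the approximate symmetries of $P$. All levels can then share one short random seed.

Fix $\nu=2^\kappa$, and again consider sets of at least $\nu$ points. In this section put

$$c_0=2^{-14},\qquad H=2^{18},\qquad J=H(1+6\kappa).$$

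Enlarge $M$ so that $M\ge\max(2KJ,2dn)$ for every $\nu$. It remains polynomial in $n$.

For every $N$ there is an explicit undirected regular multigraph of constant degree on $\mathbb Z_N^2$ whose transition matrix has all nontrivial eigenvalues in $[-1/2,1/2]$. A fixed power of the Margulis–Gabber–Galil graph has this property [8, Section 8]. Take $N=M^{d+1}$, and read the first coordinate of a vertex as a pair $(\alpha,b)$.

Let $\omega$ be a random walk with $J$ vertices and a uniform starting point. For $0\le k\le\kappa$, let $\sigma_k(X)\in\{0,1\}^J$ list the values on $X$ of the probes along $\omega$, all with width $\lfloor M/(2^{k+1}J)\rfloor$. No anchors are suppressed. The next lemma is the usual expander-walk estimate [1, 8].

**Lemma 5.1.** *Let $X,Y$ be views at distance $r$, and let $Z$ be the Hamming distance between $\sigma_k(X)$ and $\sigma_k(Y)$. Then*

$$\mathrm E[Z]\le r/2^k,\qquad \mathrm E[4^{-Z}]\le\exp\bigl(-c_0\min(J,r/2^k)\bigr).$$

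PROOF. The first bound follows from Lemma 2.1(i). By Lemma 2.1(ii), the vertices that distinguish $X$ from $Y$ have density $\rho\ge2^{-12}\min(1,r/(2^kJ))$. Let $S$ be the diagonal matrix with entries $1/2$ at these vertices and 1 elsewhere.

We use $L_2$ norms for the uniform probability measure. Let $B$ be the transition matrix and $\Pi$ the projection onto constants. Then $B=(\Pi+B')/2$, where $B'$ has operator norm at most 1. The operator norm of $S\Pi S$ is $\|S\mathbf 1\|_2^2=1-3\rho/4$, so that of $SBS$ is at most $1-3\rho/8$. Hence

$$\mathrm E[4^{-Z}]=\bigl(S\mathbf 1,\,(SBS)^{J-1}S\mathbf 1\bigr)\le(1-3\rho/8)^J\le e^{-\rho J/4}.\qquad\square$$

Redefine $\mu_k(P)$ to be the distribution of $(\omega,\sigma_k(P-p))$, for a random walk $\omega$ and a uniform anchor $p$. This is a deterministic vector of dimension $n^{O(1)}$. For neighbors, the views from a common anchor differ in one point. Lemma 5.1 therefore gives

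$$\|\mu_k(P)-\mu_k(P')\|\le2(2^{-k}+1/\nu)\le4/2^k.\tag{5}$$

To define the weights, let

$$f(t)=|P\,\Delta\,(P+t)|,\qquad \mathcal B(r)=\{t\in\mathbb Z^d:f(t)\le r\},\qquad v(r)=\ln\min(|\mathcal B(r)|,\nu^3).$$

The function $f$ is symmetric and subadditive, and $f(p-p')$ is the distance between the views from $p$ and $p'$. The function $v$ is nondecreasing, with values in $[0,3\kappa]$.

**Lemma 5.2.** *Let $0\le r<2\nu$, and consider a family of views of $P$ at pairwise distances greater than $2r$. At most $\exp(v(2R+r)-v(r))$ of them lie within distance $R$ of any given set.*

PROOF. If $t\in\mathcal B(r)$, then each of $P$ and $P+t$ has fewer than $\nu$ points outside the other. So their intersection is nonempty, and its first point is an anchor of both. Thus $t$ is a difference of two anchors of $P$, and $|\mathcal B(r)|\le\nu^2$.

If $|\mathcal B(2R+r)|\ge\nu^3$, the claimed bound is at least $\nu$ and is trivial. Otherwise, let $p_1,p_2,\dots$ be the anchors of the views being counted. The sets $p_j-p_1+\mathcal B(r)$ are disjoint subsets of $\mathcal B(2R+r)$, which gives the bound. □

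For $i\ge0$, let $G_i$ be the average of $v$ over $[2^i,2^{i+1}]$. For $22\le i\le\kappa$, put

$$L_i=H\Bigl(1+\sum_{j\ge0}2^{-j}(G_{i+j+3}-G_{i-21})\Bigr).$$

Then $H\le L_i\le J$. Let $\Lambda$ be the trapezoidal function that equals 1 on $[1/2,1]$, vanishes outside $(1/4,2)$, and is linear on the two remaining intervals. Define

$$W_k(P)=\sum_{i=22}^{\kappa}2^i\Lambda(2^{k-i}L_i),\qquad\Phi_\nu P=\bigl(W_k(P)\mu_k(P)\bigr)_{k=0}^\kappa.$$

**Lemma 5.3.** *We have $\|\Phi_\nu P\|\le6\nu$, and $\|\Phi_\nu P-\Phi_\nu P'\|=O(\kappa)$ for neighbors.*

PROOF. Each $i$ contributes to at most three weights, which gives the first bound. By telescoping, $\sum_i(G_{i+j+3}-G_{i-21})\le3\kappa(j+24)$, and hence $\sum_iL_i=O(\kappa)$. If $i$ contributes to $W_k$, then $2^{i-k}<4L_i$. Therefore (5) yields

$$\sum_kW_k\|\mu_k-\mu_k'\|\le48\sum_iL_i=O(\kappa).$$

It remains to bound the change in the weights. Since $|f-f'|\le2$, we have $v'(r)\le v(r+2)$. Thus

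$$2^i(G_i'-G_i)\le\int_{2^i}^{2^{i+1}}\bigl(v(r+2)-v(r)\bigr)\,dr\le2\bigl(v(2^{i+2})-v(2^i)\bigr).$$

Together with the symmetric inequality, this gives $\sum_{i\ge0}2^i|G_i-G_i'|\le24\kappa$. Substituting in the definition of $L_i$, we get $\sum_i2^i|L_i-L_i'|=O(\kappa)$.

For each $i$, at most six levels $k$ receive a contribution for $P$ or $P'$, and all of them have $2^{k-i}\le1$. Since $\Lambda$ is 4-Lipschitz,

$$\sum_k|W_k-W_k'|\le24\sum_i2^i|L_i-L_i'|=O(\kappa).\qquad\square$$

**Lemma 5.4.** *Let $16J\le\delta\le\nu$. For every $P$ there is a level $k$ with $W_k(P)\ge\delta/2$ such that $\|\mu_k(P)-\mu_k(Q)\|\ge1$ whenever $|Q|\ge\nu$ and $\langle P\,\Delta\,Q\rangle\ge\delta$.*

PROOF. Let $i=\lfloor\log\delta\rfloor$, so that $22\le i\le\kappa$ and $2^i\ge J$. Choose $k\in[0,\kappa]$ such that $L=2^{i-k}$ lies in $[L_i,2L_i)$. Then $W_k(P)\ge2^i\ge\delta/2$ and $H\le L\le2J$.

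Let $r=2^{i-20}$, and let $\mathcal N$ be a maximal family of views of $P$ at pairwise distances greater than $2r$. Call a pair $(\omega,\sigma)$ *accepted* if, under the walk $\omega$, the word $\sigma$ is within Hamming distance $c_0L/8=2^{-17}L$ of $\sigma_k(X)$ for some $X\in\mathcal N$.

Every view of $P$ is within distance $2r$ of a member of $\mathcal N$. By Lemma 5.1, their words have expected Hamming distance at most $2^{-19}L$. So the accepted pairs have mass at least $3/4$ under $\mu_k(P)$.

Now fix a view $Y$ of $Q$. Every member of $\mathcal N$ is at distance at least $2^i$ from $Y$. By Lemma 5.2, the number at distance in $[2^{i+j},2^{i+j+1})$ is at most

$$\exp(G_{i+j+3}-G_{i-21})\le\exp(2^jL_i/H)\le\exp(c_02^jL/16).$$

By Lemma 5.1 and Markov's inequality, each of these causes $(\omega,\sigma_k(Y))$ to be accepted with probability at most $e^{c_0L/4}(e^{-c_0J}+e^{-c_02^jL})$. Since $|\mathcal N|\le\nu$, the total probability is at most

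$$\nu e^{-c_0J/2}+\sum_{j\ge0}e^{-c_02^jL/2}\le\nu e^{-8-48\kappa}+\sum_{j\ge0}e^{-8\cdot2^j}<\frac14.$$

So the accepted pairs have mass less than $1/4$ under $\mu_k(Q)$. □

We can now prove Theorem 2. Regard the code of $P$ as a polynomial of degree at most $dn$ over $\mathbb Z_M$. Let $\chi P$ be $\log K$ times the uniform distribution on its graph in $\mathbb Z_M^2$. Distinct polynomials agree in at most $dn\le M/2$ places. Hence $\|\chi P-\chi Q\|\ge\log K$ unless the sets are translates.

Form $\Theta$ as in Lemma 2.2, where $A=O(\log K)$ by Lemma 5.3. Then $\Psi=\Theta/(14A)$ satisfies inequality (i).

For (ii), assume that $|P|\ge|Q|$ and that the sets are not translates. Take $\nu$ from Lemma 2.2(ii), and let $\delta=\langle P\,\Delta\,Q\rangle_\nu$. If $\delta<16J=O(\log K)$, the component $\chi$ suffices. Otherwise, take the level given by Lemma 5.4. Its block contributes at least $\delta/4$ to $\|\Theta P-\Theta Q\|$, by (1) if $\theta_\nu(Q)>0$ and directly if $\theta_\nu(Q)=0$.

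Finally, there are $n^{O(1)}$ walks, and we enumerate them all. The function $v$ is obtained by evaluating $f$ on $P-P$, since $f=2|P|$ elsewhere. In particular, $G_i$ is constant once $2^i\ge2n$, so the series defining $L_i$ has a geometric tail. The entire computation takes polynomial time.

## 6. LOWER BOUNDS

In this section we prove Theorem 3. It suffices to use sets on a coordinate axis. For $x\in\{0,1\}^s$ and an integer $r\ge1$ with $rs\le K$, let

$$P_x=\{j:0\le j<rs,\ x_{j\bmod s}=1\}.$$

Choose $x,y$ independently and uniformly. By Hoeffding's inequality and a union bound, the following hold with probability $1-o(1)$ as $s\to\infty$: both strings have at least $0.45s$ ones, and every cyclic shift of $x$ shares at most $0.3s$ ones with $y$. In that case every translate of $P_x$ meets $P_y$ in at most $0.3rs$ points, so $\langle P_x\,\Delta\,P_y\rangle_K\ge0.3rs$. For large $s$, averaging also over $\Psi$ gives

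$$\mathrm E\|\Psi P_x-\Psi P_y\|\ge\frac{rs}{10D}.\tag{6}$$

We bound the left side from above for each fixed $\Psi$. Write $x^i$ for $x$ with bit $i$ flipped.

First take $r=1$ and $s=K$. By (i) and the Poincaré inequality on the cube,

$$\mathrm E\|\Psi P_x-\Psi P_y\|_2^2\le\frac12\sum_i\mathrm E\|\Psi P_x-\Psi P_{x^i}\|_2^2\le\frac K2.$$

By Cauchy–Schwarz, the left side of (6) is at most $\sqrt{mK/2}$. Hence $D=\Omega(\sqrt{K/m})$.

Next take $r=s=\lfloor\sqrt K\rfloor$. Let $F(x)$ be the average of $\Psi P_{x'}$ over the $s$ cyclic shifts $x'$ of $x$. Since $\langle P_x\,\Delta\,P_{x'}\rangle\le2s$, we have $\|F(x)-\Psi P_x\|\le2s$. Also, $F$ is invariant under cyclic shifts, and $\|F(x)-F(x^i)\|\le s$.

We now follow Khot and Naor [10]. The theorem of Kahn, Kalai and Linial [9] states that every $\varphi\colon\{0,1\}^s\to\{0,1\}$ has a coordinate $i$ with $\Pr[\varphi(x)\ne\varphi(x^i)]=\Omega(\mathrm{Var}(\varphi)\log s/s)$. If $\varphi$ is invariant under cyclic shifts, these probabilities are all equal, and so

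$$\mathrm E|\varphi(x)-\varphi(y)|\le\frac{O(1)}{\log s}\sum_i\mathrm E|\varphi(x)-\varphi(x^i)|.$$

Apply this to the indicator that a given coordinate of $F$ exceeds $z$, integrate over $z$, and sum over the coordinates. The result is $\mathrm E\|F(x)-F(y)\|=O(s^2/\log s)$. With (6), we obtain

$$\frac{s^2}{10D}\le4s+O\Bigl(\frac{s^2}{\log s}\Bigr).$$

Thus $D=\Omega(\log K)$, which completes the proof.

## 7. CONCLUSIONS

When symmetric difference under translation is truncated at $K$, its $L_1$ distortion is $\Theta(\log K)$ for all $n,u\ge K$ and in every dimension. For constant $d$ and polynomially bounded coordinates, this order is attained in near-linear time with randomization, and in polynomial time without it.

Several questions remain. We do not know whether the doubly logarithmic factor in Corollary 4.1(i) is necessary, or whether a deterministic embedding can have near-linear dimension and running time. A gap of $\log^2K$ remains in the dimension of the randomized embedding. Our results also retain two restrictions of [6]: matching points must coincide, and the only transformations allowed are translations.
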